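\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\title{\bf Sliced Representative Points:\\ Elementary Proofs of Decomposition and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the main result of Xiong, Qin, Huang and Ning on sliced representative points: the decomposition of the energy distance, and the distributional convergence of the three constructions based on it. The decomposition is obtained by evaluating one constant in three ways. Convergence follows by counting pairs in a random design and applying one Gaussian integral. No Fourier analysis or limit theorem for random samples is used, and the target distribution needs only a finite first moment. The proof also gives explicit error bounds. At the endpoint $\lambda=1$ of the hybrid criterion, the original assertion about the slices is false, and we give a counterexample.
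\end{abstract}

\section{Introduction}

When a mixture experiment has process variables, its runs fall into slices, one for each combination of process levels. A sliced space-filling design \citep{QW} should cover the experimental region well both as a whole and slice by slice. \citet{XQHN} measure coverage by the energy distance. Their Theorem~1 decomposes this distance over the slices, and their Theorems~2--4 state that three resulting constructions converge to the target distribution.

The decomposition has close relatives in the literature. Its pairwise term is the between-sample component of \citet[Theorem~2]{RS}. \citet[Proposition~1]{VJ} give a related identity for two slices, and \citet[Propositions~4.1 and~5.1]{Kr} gives an equivalent decomposition for all kernel scores. Most of the work lies in the convergence theorems, whose existing proofs have two substantial inputs: (1) the consistency theorem of \citet[Theorem~2]{MJ}, which is proved from the Glivenko--Cantelli theorem, the Fourier representation of the energy distance \citep{SR}, a subsequence argument and an almost-everywhere version of L\'evy's continuity theorem; and (2) a separate law of large numbers for random partitions.

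This paper proves all four theorems without either input. The argument has three features: (1) the decomposition requires no matching of coefficients; (2) a single count of pairs supplies the comparison for all three constructions; (3) a single Gaussian identity shows both that the energy distance is nonnegative and that it controls convergence in distribution. No result on the energy distance is assumed.

Section~2 fixes the setting. Section~3 states two lemmas and the four theorems, the latter numbered as in \citet{XQHN}. Section~4 compares the argument with earlier ones and identifies the ideas it borrows, and Section~5 concludes. Complete proofs follow in the supplementary material.

\section{Preliminary}

\subsection{Experimental region and target distribution}

Let $F$ be a probability distribution concentrated on $\cX\subseteq\R^p$. For mixture experiments, $\cX$ lies in the simplex $T_p=\{x: x_i\ge0,\ \sum_i x_i=1\}$ and $F$ is uniform, but we allow any region, bounded or not. All distributions are assumed to have finite first moments, and we identify a distribution with its distribution function. We write $|\cdot|$ for the Euclidean norm and put
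\[
\gamma=\Ex|Y-Y'|,\qquad Y,Y'\stackrel{i.i.d.}{\sim}F.
\]

\subsection{Sliced point sets}

Points are counted with multiplicity, and $F_{\cQ}$ denotes the empirical distribution of a point set $\cQ$. Fix $K$. For a set $\cP_n$ of $n$ points divided into slices $\cP_{n_1},\dots,\cP_{n_K}$ of prescribed positive sizes $n_k=n_k(n)$, write
\[
w_k=\frac{n_k}{n},\qquad G_k=F_{\cP_{n_k}},\qquad G=F_{\cP_n}=\sum_{k=1}^K w_kG_k .
\]
The dependence on $n$ is suppressed, and limits are taken as $n\to\infty$. As in \citet{XQHN}, the convergence theorems concern any choice of global minimizers of the stated criteria.

\section{Sliced representative points based on energy distance}

\subsection{The energy distance and its decomposition over slices}

\begin{definition}
For distributions $A,B$ on $\R^p$, let $d(A,B)=\iint|x-y|\,dA(x)\,dB(y)$. Their energy distance is
\begin{equation}\label{energy}
E(A,B)=2d(A,B)-d(A,A)-d(B,B).
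\end{equation}
An $m$-point set $\cQ\subseteq\cX$ is \emph{representative} if it minimizes $E(F,F_{\cQ})$ among all $m$-point sets in $\cX$.
\end{definition}

We use two lemmas. The first is a known fact, for which we give an elementary proof. It turns a bound on the energy distance into convergence. The second supplies the bounds.

\begin{lemma}\label{smooth}
For every distribution $H$, $E(F,H)\ge0$. If $E(F,H_n)\to0$, then $H_n\tod F$.
\end{lemma}

\begin{lemma}\label{count}
Let $\cQ=\{X_1,\dots,X_m\}$ consist of random points, each with distribution $H$, such that $\Ex|X_i-X_j|=\delta$ whenever $i\ne j$. Then
\begin{equation}\label{mean}
\Ex\,E(F,F_{\cQ})=2d(F,H)-\gamma-\delta+\frac{\delta}{m}.
\end{equation}
For an independent sample from $F$, this equals $\gamma/m$. Hence a representative set of $m$ points has energy distance at most $\gamma/m$ from $F$.
\end{lemma}

The decomposition itself needs neither lemma.

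\begin{theorem}\label{T1}
Every sliced point set satisfies
\begin{align*}
E(F,G)&=\sum_k w_kE(F,G_k)-\sum_{k<l}w_kw_lE(G_k,G_l)\\
&=\sum_k w_kE(F,G_k)-\frac12\sum_{k,l}w_kw_lE(G_k,G_l)\\
&=\sum_k w_k\bigl[E(F,G_k)-E(G,G_k)\bigr].
\end{align*}
For $K=2$ this reads $E(F,G)=w_1E(F,G_1)+w_2E(F,G_2)-w_1w_2E(G_1,G_2)$.
\end{theorem}

Lemma~\ref{smooth} holds with any distribution in the role of $F$, so the subtracted terms are nonnegative. Therefore
\begin{equation}\label{convex}
0\le E(F,G)\le W,\qquad\text{where } W=\sum_k w_kE(F,G_k).
\end{equation}

\subsection{Convergence of the three construction methods}

\subsubsection{Pool representative slices}

The first method optimizes the slices separately and takes their union.

\begin{theorem}\label{T2}
Suppose that $w_k\to c_k$ for every $k$, and that $\cP_{n_k}$ is representative whenever $c_k>0$. Then $G\tod F$, whatever the remaining slices are.
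\end{theorem}

\subsubsection{Partition a representative set}

The second method optimizes the full set and then divides it.

\begin{theorem}\label{T3}
Suppose that $w_k\to c_k>0$ for every $k$. Let $\cP_n$ be representative, and let its slices minimize $W$ among all partitions of $\cP_n$ with sizes $n_1,\dots,n_K$. Then $G_k\tod F$ for every $k$.
\end{theorem}

\begin{remark}\label{bounded}
If $\cX$ has finite diameter $D$, the proof gives $E(F,G_k)\le KD/n_k$, so that $n_k\to\infty$ is enough. Every mixture region has $D\le\sqrt2$.
\end{remark}

\subsubsection{Minimize the hybrid criterion}

The third method fixes $\lambda\in[0,1]$ and chooses all slices in $\cX$ together to minimize
\[
E^\lambda=\lambda E(F,G)+(1-\lambda)W .
\]

\begin{theorem}\label{T4}
A minimizer of $E^\lambda$ satisfies
\begin{equation}\label{hybrid}
E(F,G)\le\frac{K\gamma}{n},\qquad (1-\lambda)E(F,G_k)\le\frac{K\gamma}{n_k}\quad(k=1,\dots,K).
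\end{equation}
Consequently $G\tod F$. If $\lambda<1$, then also $G_k\tod F$ whenever $n_k\to\infty$, and in particular whenever $w_k\to c_k>0$.
\end{theorem}

\citet{XQHN} do not exclude $\lambda=1$ from the assertion about the slices. It has to be excluded, because $E^1$ does not depend on the partition.

\begin{example}
Let $F$ be uniform on $\cX=[0,1]$, which is $T_2$ up to a similarity. Take $K=2$ and $n_1=\lfloor n/2\rfloor$. Choose a representative $n$-point set, which exists by compactness, and put its $n_1$ smallest points in the first slice. This design minimizes $E^1$, so $G(x)\to x$ on $[0,1]$. But then
\[
G_1(x)=\min\{1,\,nG(x)/n_1\}\longrightarrow\min\{1,2x\},
\]
and the first slice converges to the uniform distribution on $[0,1/2]$.
\end{example}

\section{Comparison with earlier proofs}

Table~\ref{tab} shows what replaces each step of the existing proof.

\begin{table}[htb]
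\centering\small
\begin{tabular}{p{0.22\textwidth}p{0.41\textwidth}p{0.27\textwidth}}
\toprule
Step & Xiong et al., with the results they cite & This paper\\
\midrule
Decomposition & Expansion over pairs of slices and a check of coefficients & Three evaluations of the constant \eqref{constant}\\[3pt]
Optimal sets have small energy distance & Glivenko--Cantelli theorem, Fourier representation, monotone convergence & The count \eqref{mean}\\[3pt]
Good partitions exist & Hypergeometric variance, Chebyshev's inequality, Slutsky's and portmanteau theorems & The same count, and the triangle inequality if $\cX$ is unbounded\\[3pt]
Nonnegativity and convergence in distribution & Fourier representation, subsequences, an extension of L\'evy's theorem & The identity \eqref{gauss} and Cauchy--Schwarz\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

Several ideas are borrowed. The comparison with an independent sample is that of \citet{MJ}, and the comparison with a random partition is that of \citet{XQHN}. The count in Lemma~\ref{count} is the usual bias calculation for a $V$-statistic, as in \citet[Section~3.1]{RS}.

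The proof of Theorem~\ref{T1} adapts the classical passage from the parallel-axis theorem to Lagrange's pairwise formula for a variance. The constancy it starts from appears in \citet[Proposition~5.1]{Kr}, and \citet{XQHN} also substitute $G$ for the target. The saving at this step is modest: the pairwise formula is read off from the constancy and needs no calculation of its own.

The proof of Lemma~\ref{smooth} combines the representation of distance by Gaussians \citep{Sch} with a standard smoothing estimate, of the kind used for kernel norms by \citet{VG}. The lemma can also be deduced from the Fourier-based integration bound of \citet[Theorem~4]{MJ}, or from the stronger comparisons with Wasserstein distances of \citet{MD}; see also \citet{CFFM}.

The main change is to compute the mean energy distance of each random competitor exactly, where the earlier proofs first establish its convergence in distribution. This also avoids a difficulty. The original proof of Theorem~\ref{T3} passes from convergence in distribution of random slices to convergence of their energy distances, which needs a further argument on an unbounded region. For instance, let $H_n$ be $(1-1/n)F$ plus an atom of mass $1/n$ at a point $z_n$ with $|z_n|=n^3$. Then $H_n\tod F$, while $E(F,H_n)=n^{-2}(2\Ex|Y-z_n|-\gamma)\to\infty$. Our proof does not use that implication.

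\section{Summary and further questions}

The decomposition and the three convergence theorems follow from a cancellation, a count of pairs and a Gaussian integral. On a mixture region, the partition method and the hybrid method with $\lambda<1$ give every slice an energy distance of $O(1/n_k)$.

These bounds are not meant to be sharp. \citet{CFFM} determine the optimal rate for unsliced point sets and regular targets, and one may ask whether every slice of an optimal partition attains it. We have also considered only global minimizers. The Majorization-Minimization algorithms of \citet{XQHN}, and their results on stationary points, are a separate matter not treated here.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section*{Proofs of the results}

\noindent\textbf{Proof of Lemma \ref{smooth}.}
Let $\mu=F-H$, so that $E(F,H)=-\iint|x-y|\,d\mu(x)\,d\mu(y)$. Let $\varphi_r$ be the $N(0,r^2I_p)$ density, and let $\|\cdot\|$ be the norm of $L^2(\R^p)$. Completing the square gives
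\[
\int\varphi_r(z-x)\varphi_r(z-y)\,dz=(4\pi r^2)^{-p/2}e^{-|x-y|^2/(4r^2)}.
\]
Since $\mu$ has total mass zero, it follows that
\[
(4\pi r^2)^{p/2}\|\varphi_r*\mu\|^2=-\iint\bigl(1-e^{-|x-y|^2/(4r^2)}\bigr)\,d\mu(x)\,d\mu(y).
\]
By rescaling $r$, we have $\int_0^\infty(1-e^{-t^2/(4r^2)})\,dr=ct$ for $t\ge0$, with $0<c<\infty$. Integrate the last display over $r$. Fubini's theorem applies because the first moments are finite, and with $C=(4\pi)^{p/2}/c$ we obtain
\begin{equation}\label{gauss}
E(F,H)=C\int_0^\infty r^p\|\varphi_r*\mu\|^2\,dr\ \ge0 .
\end{equation}

Now let $\psi$ be $1$-Lipschitz with compact support, and let $\varepsilon>0$. By \eqref{gauss}, some $r\in[\varepsilon,2\varepsilon]$ satisfies $C\varepsilon^{p+1}\|\varphi_r*\mu\|^2\le E(F,H)$. Also $|\psi-\varphi_r*\psi|\le r\sqrt p$ everywhere, and $\int(\varphi_r*\psi)\,d\mu=\int\psi\,(\varphi_r*\mu)\,dz$. The Cauchy--Schwarz inequality therefore gives
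\[
\Bigl|\int\psi\,dF-\int\psi\,dH\Bigr|\le4\varepsilon\sqrt p+\|\psi\|\Bigl(\frac{E(F,H)}{C\varepsilon^{p+1}}\Bigr)^{1/2}.
\]
Take $H=H_n$, let $n\to\infty$, and then let $\varepsilon\to0$. We get $\int\psi\,dH_n\to\int\psi\,dF$. By scaling and uniform approximation, this holds for every continuous $\psi$ with compact support. As $F$ is a probability distribution, this is equivalent to $H_n\tod F$. \qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{count}.}
We have $\Ex\,d(F,F_{\cQ})=d(F,H)$. Of the $m^2$ pairs $(i,j)$, exactly $m(m-1)$ have $i\ne j$, so $\Ex\,d(F_{\cQ},F_{\cQ})=\delta-\delta/m$. Substituting in \eqref{energy} gives \eqref{mean}. For an independent sample from $F$, we have $d(F,H)=\delta=\gamma$. This sample lies in $\cX$ almost surely, and a minimum is at most a mean. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{T1}.}
Since $d(H,G)=\sum_k w_kd(H,G_k)$ and $\sum_k w_k=1$, every term involving $H$ cancels from
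\begin{equation}\label{constant}
V=\sum_k w_kE(H,G_k)-E(H,G).
\end{equation}
Thus $V$ is the same for all distributions $H$. Taking $H=F$ gives $E(F,G)=W-V$. Taking $H=G$ gives $V=\sum_k w_kE(G,G_k)$. Taking $H=G_l$ and averaging with weights $w_l$ then gives $V=\sum_{k,l}w_kw_lE(G_k,G_l)-V$. These are the stated identities, because $E$ is symmetric and $E(G_k,G_k)=0$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{T2}.}
If $c_k>0$, then $E(F,G_k)\le\gamma/n_k\to0$ by Lemma~\ref{count}, so $G_k\tod F$ by Lemma~\ref{smooth}. At each continuity point $x$ of $F$,
\[
|G(x)-F(x)|\le\sum_{k:\,c_k>0}|G_k(x)-F(x)|+\sum_{k:\,c_k=0}w_k,
\]
and both sums tend to zero. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{T3} and Remark \ref{bounded}.}
By the two lemmas, $E(F,G)\le\gamma/n$ and $G\tod F$. For $n\ge2$, draw $X,X'$ from $\cP_n$ without replacement, and put
\[
\delta=\Ex|X-X'|,\qquad u=2d(F,G)-\gamma-\delta .
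\]
By \eqref{mean}, a uniformly random $m$-point subset of $\cP_n$ has mean energy distance $u+\delta/m$ from $F$. The case $m=n$ says that $E(F,G)=u+\delta/n$. The optimal partition is no worse than the mean over all partitions with the given sizes, so
\begin{equation}\label{partition}
W\le\sum_k w_k\Bigl(u+\frac{\delta}{n_k}\Bigr)=E(F,G)+(K-1)\frac{\delta}{n}.
\end{equation}
If $\cX$ has diameter $D<\infty$, then $\gamma,\delta\le D$, so $w_kE(F,G_k)\le W\le KD/n$. This proves the remark.

In general, we show that $\delta/n\to0$. The function
\[
h(x,x')=\int\bigl(|x-y|+|y-x'|-|x-x'|\bigr)\,dF(y)
\]
is continuous, and it is nonnegative by the triangle inequality. It satisfies $\Ex h(X,X')=u+\gamma$ and $\Ex h(Y,Y')=\gamma$. Two draws with replacement pick the same index with probability $1/n$, so the law of $(X,X')$ differs from $G\otimes G$ by at most $1/n$ on any event. Hence $(X,X')\tod(Y,Y')$, and for every $M>0$,
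\[
\liminf\,(u+\gamma)\ge\lim\Ex\min\{h(X,X'),M\}=\Ex\min\{h(Y,Y'),M\}.
\]
Letting $M\to\infty$ gives $\liminf u\ge0$. Since $0\le\delta/n=E(F,G)-u\le\gamma/n-u$, we conclude that $\delta/n\to0$.

Now \eqref{partition} gives $W\to0$. The terms of $W$ are nonnegative and $w_k\to c_k>0$, so $E(F,G_k)\to0$ for every $k$. Lemma~\ref{smooth} completes the proof. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{T4}.}
Fill all slices with independent draws from $F$. By Lemma~\ref{count}, the mean of $E^\lambda$ for this design is
\[
\lambda\frac{\gamma}{n}+(1-\lambda)\sum_k w_k\frac{\gamma}{n_k}\le\frac{K\gamma}{n}.
\]
A minimizer therefore has $E^\lambda\le K\gamma/n$. By \eqref{convex} and nonnegativity, both $E(F,G)$ and $(1-\lambda)w_kE(F,G_k)$ are at most $E^\lambda$. This gives \eqref{hybrid}, and Lemma~\ref{smooth} gives the convergence. \qed

\end{document}
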